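# A zero–one law for principal component analysis of stationary max-stable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-stable principal component analysis (PCA), introduced by Reinbott and Janßen, compresses a max-stable random vector by max-linear maps. We ask which fraction of components it needs to reconstruct a long stretch of a stationary max-stable process with vanishing error per coordinate. For classic PCA the answer is the bandwidth of the process, which can be any number in $[0,1]$. We show that for max-stable PCA it is always $0$ or $1$, and that a max-linear interpolation error decides between the two. We then determine how much extremal dependence the value $0$ requires. For non-increasing $w$, the bound $w(n)/\sqrt n$ on the $n$-th largest value of the extremogram forces the value $1$ if and only if $\sum_n w(n)/n<\infty$. This differs from the square summability threshold of the linear theory. In particular, max-stable PCA compresses some mixing processes to a vanishing fraction of their length, although classic PCA of their exceedance indicators gains almost nothing.

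## 1 Introduction

PCA is often applied to vectors whose coordinates are measurements of one quantity at many times or sites. The number of components needed then grows with the dimension, and the quantity of interest is their ratio.

For a stationary Gaussian sequence this ratio is well understood. PCA of $d$ consecutive values with $p$ components leaves as its error the sum of the $d-p$ smallest eigenvalues of a Toeplitz matrix. By Szegő's theorem [13], the eigenvalues are asymptotically distributed like the values of the spectral density. The fraction of components needed for an error of order $o(d)$ is therefore the proportion of frequencies at which that density is positive, and every value in $[0,1]$ occurs. The value $0$ corresponds to a singular spectrum. It is impossible for square summable covariances, and by a theorem of Ivashev-Musatov [14] it is possible for covariances of order $(h\log h)^{-1/2}$.

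Several versions of PCA have been proposed for extremes, see [4, 10] and the overview [5]. The version of Reinbott and Janßen [17] encodes and decodes by max-linear maps, so that max-stability is preserved. They characterize the vectors of fixed dimension that can be reconstructed without error, and they choose $p$ from an elbow plot. Their method involves no eigenvalues, and to our knowledge the counterpart of Szegő's theorem has not been considered.

We show that this counterpart is a zero–one law. Either the error is at least a constant multiple of $d-p$ for all $p\le d$, or $o(d)$ components give an error $o(d)$ (Theorem 1). Almost periodic processes are of the second type for an obvious reason, but so are some processes whose coordinates are nearly pairwise independent. Theorem 2 gives the sharp condition on the size of the extremogram under which this can happen.

The closest earlier work, besides [17], is that of Davis and Resnick [7]. They study projections onto closed max-linear spans and introduce deterministic max-stable processes. Max-linear interpolation and extrapolation from finitely many sites are treated in [12, 16], and the extremogram is known to characterize mixing and ergodicity [15, 19]. We know of no earlier sharp decay condition for max-linear determinism, and Theorem 2 provides one as well.

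Section 2 collects the background and Section 3 defines the compression rate. The zero–one law is in Section 4 and the threshold in Section 5. All proofs are given in the supplement that follows the discussion.

## 2 Background

### 2.1 Notation and conventions

We write $\vee$ and $\wedge$ for maximum and minimum, $x_+=x\vee0$, and $\mathbb N=\{1,2,\dots\}$. The symbol $\|\cdot\|$ denotes the $L^1$ norm. A max-linear combination has non-negative coefficients, of which finitely many are non-zero. The max-linear matrix product is $(B\diamond W)_{kl}=\bigvee_jB_{kj}W_{jl}$. A *sample of rate $r$* is a random set $\Pi\subseteq\mathbb Z$ that contains each integer independently with probability $r$.

### 2.2 Stationary max-stable processes

Throughout, a *process* is a stationary max-stable sequence $X=(X_t)_{t\in\mathbb Z}$ with $\mathbb P(X_t\le z)=e^{-1/z}$. By [8] there are spectral functions $f_t\ge0$ on a $\sigma$-finite measure space $(E,\lambda)$, with $\|f_t\|=1$, such that for finite $T\subset\mathbb Z$
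$$\mathbb P(X_t\le z_t,\ t\in T)=\exp\Big(-\Big\|\bigvee_{t\in T}f_t/z_t\Big\|\Big).$$

The exponent measure $\nu$ is the image of $\lambda(dx)\,du$ on $E\times(0,\infty)$ under $(x,u)\mapsto\xi=(f_t(x)/u)_{t\in\mathbb Z}$, restricted to $\xi\neq0$. It satisfies $\nu(zA)=z^{-1}\nu(A)$. It is determined by the law of $X$ [18, Chapter 5] and is therefore shift invariant. If $\Psi\ge0$ is measurable and homogeneous of degree one, then $\int\Psi(f_{t_1},\dots,f_{t_n})\,d\lambda=\nu(\Psi(\xi_{t_1},\dots,\xi_{t_n})>1)$. Hence such integrals do not change when all indices are shifted.

We use two measures of pairwise dependence, both even in $h$:
$$\chi(h)=\|f_0\wedge f_h\|=\nu(\xi_0>1,\xi_h>1),\qquad \tau(h)=\big\|\sqrt{f_0f_h}\big\|.$$
The first equals $\lim_{z\to\infty}\mathbb P(X_h>z\mid X_0>z)$ and is the *extremogram* [6]. The process is mixing if and only if $\chi(h)\to0$ [15, 19]. The second gives the entries of the tail pairwise dependence matrix of Cooley and Thibaud [4].

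### 2.3 Max-stable PCA

The spectral distance between two max-linear combinations is
$$\rho\Big(\bigvee_tb_tX_t,\bigvee_tc_tX_t\Big)=\Big\|\bigvee_tb_tf_t-\bigvee_tc_tf_t\Big\|,$$
see [17, Lemma 1]. Max-stable PCA of $(X_1,\dots,X_d)$ with $p$ components has the reconstruction error
$$\mathcal E(p,d)=\min_{B\in[0,\infty)^{d\times p},\ W\in[0,\infty)^{p\times d}}\ \sum_{k=1}^d\Big\|\bigvee_{l=1}^d(B\diamond W)_{kl}f_l-f_k\Big\|,\tag{1}$$
and we set $\mathcal E(0,d)=d$. By [17, Theorem 1], $\mathcal E(p,d)=0$ if and only if there are $p$ coordinates of which all the others are max-linear combinations.

## 3 Definition of the compression rate

Perfect reconstruction is too much to ask of a stationary process. We therefore pass to the limit of the elbow plots.

**Lemma 1.**

(i) *If $\mathcal E(p,d)=0$ for some $p<d$, then $X$ is periodic.*

(ii) *For $r\in[0,1]$ the limit*
$$D(r)=\lim_{d\to\infty}\frac{\mathcal E(\lfloor rd\rfloor,d)}d=\inf_{d}\frac{\mathcal E(\lfloor rd\rfloor,d)}d$$
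*exists. The function $D$ is non-increasing and convex, and $D(1)=0$.*

**Definition 1.** The **compression rate** of $X$ is $r^*=\inf\{r\in[0,1]:D(r)=0\}$.

For $T\subseteq\mathbb Z$, let $V(T)$ be the $L^1$ closure of the max-linear combinations of $f_t$, $t\in T$.

**Definition 2.** The **interpolation error** of $X$ is
$$\delta=\inf\{\|g-f_0\|:g\in V(\mathbb Z\setminus\{0\})\}\in[0,1].$$
We call $X$ **deterministic** if $f_0\in V(-\mathbb N)$, a notion that goes back to [7].

A deterministic process has $\delta=0$.

## 4 Properties of the compression rate

The interpolation error involves no encoder. Nevertheless it determines the compression rate and, up to a factor $3$, the final slope of the elbow curve.

**Theorem 1.** *Let $X$ be a process.*

(a) *For $1\le p\le d$ and every pair $(B,W)$, at most $p$ of the summands in (1) are smaller than $\delta/3$. Furthermore,*
$$\mathcal E(p,d)\ge\frac{\delta}{3}(d-p)\qquad\text{and}\qquad\frac\delta3\le\lim_{r\uparrow1}\frac{D(r)}{1-r}\le\delta .$$

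(b) *The following statements are equivalent.*

- (i) $r^*<1$.
- (ii) $r^*=0$.
- (iii) $\delta=0$.
- (iv) *For every $r\in(0,1)$, a sample $\Pi$ of rate $r$ satisfies $V(\Pi)=V(\mathbb Z)$ almost surely.*

We call $X$ *compressible* if these statements hold, and *incompressible* otherwise. Thus, if one percent of the components can be saved at no asymptotic cost, then the whole process can be recovered from an arbitrarily thin random sample of its coordinates.

**Example 1.** In the logistic model with parameter $\beta\in(0,1)$, a max-linear combination of $X_t$, $t\ne0$, with scale $y$ has distance $2(1+y^{1/\beta})^\beta-1-y$ from $X_0$. Minimizing over $y$ gives
$$\delta=\big(2^{1/(1-\beta)}-1\big)^{1-\beta}-1>0 .$$
A multiple of any single other coordinate attains this value. Hence $\delta(d-p)/3\le\mathcal E(p,d)\le\delta(d-p)$ for $1\le p\le d$, in line with the absence of an elbow in the simulations of [17, Section 6.2].

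**Example 2.** A Brown–Resnick process has $f_t=\exp(G_t-\gamma(t)/2)$, where $G$ is centered Gaussian with stationary increments, $G_0=0$ and $\gamma(t)=\operatorname{Var}G_t$. Consider the ergodic example $\gamma(t)=\sum_{k\ge1}(1-\cos(2\pi t/2^k))$ from [15]. Since $\gamma(t)\ge2$ for $t\neq0$, no two coordinates are close. However, the variables $G_{2^n}$ have a common variance, and $\operatorname{Cov}(G_{2^n},G_{2^{n+j}})=O(2^{-j})$. Suitably chosen $m$ of them are therefore arbitrarily close to independent. The maximum of $m$ i.i.d. lognormal variables, divided by its median, tends to $1=f_0$ in $L^1$. So $\delta=0$, and the process is compressible.

## 5 Compression and the decay of extremal dependence

To rule out compression, we multiply the spectral functions by those of the time-reversed process. Set
$$\vartheta=\inf_n\frac1n\iint\bigvee_{t=1}^nf_t(x)f_{-t}(x')\,\lambda(dx)\lambda(dx'),$$
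$$\kappa(h)=\iint\big(f_0(x)f_h(x')\big)\wedge\big(f_h(x)f_0(x')\big)\,\lambda(dx)\lambda(dx').$$
These are the extremal index and the extremogram of the process with spectral functions $f_t(x)f_{-t}(x')$. The extremal index of $X$ itself is $\theta=\inf_nn^{-1}\|\bigvee_{t=1}^nf_t\|$.

**Proposition 1.** *If $\vartheta>0$, then $X$ is incompressible. Moreover,*
$$\vartheta\ge\theta\qquad\text{and}\qquad\vartheta\ge\Big(\sum_{h\in\mathbb Z}\kappa(h)\Big)^{-1}\ge\Big(\sum_{h\in\mathbb Z}\tau(h)^2\Big)^{-1}.$$

In particular, all mixed moving maxima processes (see [9]) are incompressible, because they have $\theta>0$. So are all Brown–Resnick processes with $\sum_he^{-\gamma(h)/4}<\infty$, because $\tau(h)=e^{-\gamma(h)/8}$.

Max-stable PCA does not depend on the order of the coordinates, so we measure the size of the extremogram without regard to the order of the lags. Let $\chi^*$ be the non-increasing rearrangement of $(\chi(h))_{h\ge1}$. That is, $\chi^*(n)\le y$ means that fewer than $n$ lags $h\geq1$ have $\chi(h)>y$.

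**Theorem 2.** *Let $w:\mathbb N\to(0,\infty)$ and $\phi(n)=w(n)/\sqrt n$.*

(i) *If $w$ is non-increasing and $\sum_nw(n)/n<\infty$, then every process with $\chi^*\le\phi$ is incompressible.*

(ii) *If $w$ is non-increasing and $\sum_nw(n)/n=\infty$, then there is a deterministic, and hence compressible, process with $\chi^*\le\phi$.*

(iii) *If $w(n)\to\infty$, however slowly, then there is a deterministic process with $\chi(h)\le\phi(h)$ for all $h\ge1$.*

*Remark.*

1. For $\phi(n)=n^{-1/2}(\log(n+1))^{-a}$, compression is possible exactly when $a\le1$. For Gaussian covariances of this order, rate zero is possible exactly when $a\le1/2$.
2. For non-increasing $\phi$, the bound $\chi\le\phi$ implies $\chi^*\le\phi$. By (i) and (iii), the exponent $1/2$ is therefore also critical when the lags are kept in their natural order.
3. The processes in (ii) are mixing. Parts (i) and (ii) also give the sharp threshold for max-linear determinism.

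In the range $1/2<a\le1$, max-stable PCA exploits dependence that is too weak for classic PCA.

**Corollary 1.** *For every $\epsilon>0$ there is a mixing compressible process with the following property. For all $z>0$ and $p\le d$, classic PCA of $(\mathbb 1\{X_t>z\})_{t=1}^d$ with $p$ components explains at most the fraction $p/d+\epsilon$ of the total variance.*

## 6 Discussion

Max-stable PCA has no analogue of a band-limited process: its limiting elbow curve either vanishes on $(0,1]$ or is positive on $[0,1)$. Mixed moving maxima and Brown–Resnick processes with power variograms are of the second kind. The method can still be useful for them, since $\delta$ may be small, but omitting $d-p$ components costs at least $(d-p)\delta/3$, whichever encoder is used.

The threshold in Theorem 2 is exact for the rearranged extremogram. For bounds in the natural order of the lags we have determined the critical exponent, but not the critical logarithmic factor. Our arguments also give no rate for the $o(d)$ components that a compressible process needs.

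## S.1 Supplementary results

The first two lemmas turn $\delta=0$ into recovery from thin samples. Lemma S1 adapts to closed spans the exchange argument behind the uniqueness of max-linear bases, see [2, Section 3.3] and [17, Lemma S3].

**Lemma S1.** *If $\delta=0$, then $V(\mathbb Z\setminus K)=V(\mathbb Z)$ for every finite set $K$.*

**Lemma S2.** *Let $\delta=0$ and $\epsilon>0$, and let $\Pi$ be a sample of rate $r\in(0,1)$. There are $R\in\mathbb N$ and coefficients $c_t\geq0$, vanishing for $|t|>R$, such that the functions $g_s^T=\bigvee_{u\in T}c_{u-s}f_u$ satisfy*
$$\|g_s^{\mathbb Z}-f_s\|\le\epsilon\quad\text{and}\quad\mathbb E\|g_s^\Pi-f_s\|\le\epsilon\qquad\text{for all }s\in\mathbb Z.$$

Next we relate $\kappa$ to $\chi$. Let $\mu=\nu\otimes\nu$, with coordinates $(\xi,\xi')$, and put
$$\zeta_t=\xi_t\wedge\xi_t',\qquad N_z=\#\{t\in\mathbb Z:\zeta_t>z\}.$$
The restriction $Q$ of $\mu$ to $\{\zeta_0>1\}$ is a probability measure, and $Q(\zeta_h>1)=\chi(h)^2$.

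**Lemma S3.** *Let $\Phi:\mathbb N\to(0,\infty)$ be non-decreasing with $C=\sum_n1/\Phi(n)<\infty$, and set $\Phi(0)=0$, $\Phi(\infty)=\infty$. Then*
$$\sum_{h\in\mathbb Z}\kappa(h)\le2C\,\mathbb E_Q\Phi(N_1).$$

The examples in Theorem 2 are limits of moving maxima. A *kernel* is a probability vector $a$ on $\mathbb Z$ with finite support in $\{0,1,\dots\}$. It defines the process $X^a$ with spectral functions $f_t=a(\cdot+t)$ on $\mathbb Z$ with counting measure. The extremogram of this process is $\chi_a(h)=\sum_za(z)\wedge a(z+h)$. We call $a$ *$\epsilon$-predictable* if some max-linear combination $\hat a=\bigvee_{t\ge1}c_t\,a(\cdot-t)$ satisfies $\|\hat a-a\|<\epsilon$.

The next lemma combines kernels on separated scales, in the manner of a Riesz product.

**Lemma S4.** *Let $a,b$ be kernels, let $a$ be supported in $[0,m]$, and put $L=2m+1$. Define a kernel $a'$ by $a'(x+Ly)=a(x)b(y)$ for $0\le x<L$ and $y\in\mathbb Z$.*

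(i) *The vectors $(X_0^{a'},\dots,X_m^{a'})$ and $(X_0^a,\dots,X^a_m)$ have the same law.*

(ii) *If $b$ is $\epsilon$-predictable, then so is $a'$.*

(iii) *For $|x|\le m$ and $y\ge1$, we have $\chi_{a'}(x+Ly)\le2\chi_b(y)$.*

Two families of kernels serve as building blocks. The first imitates the weights $1/n$ on squarefree integers. The second uses a union of parabolas, a construction from the theory of Sidon sets [3, 11].

**Lemma S5.** *Let $w>0$ be non-increasing with $\sum_nw(n)/n=\infty$. For each $\epsilon\in(0,1]$ there is an $\epsilon$-predictable kernel $b$ with $\chi_b^*(n)\le w(n)/\sqrt n$ for all $n$.*

**Lemma S6.** *For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, for arbitrarily large $N$, some $\epsilon$-predictable kernel $b$ supported in $[0,N]$ satisfies $\chi_b(h)\le C_\epsilon/\sqrt N$ for all $h\ge1$.*

## S.2 Proofs

### S.2.1 Proofs of main results

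**Proof of Lemma 1.** (i) By [17, Theorem 1] and stationarity, $f_0=\bigvee_{0<|t|\le R}c_tf_t$ for some $R$ and $c$. All $f_t$ have norm one, so $c_t\le1$, with equality only if $f_t=f_0$. In that case $X$ is periodic. Otherwise $\alpha=\max_tc_t<1$. Iterating the relation $n$ times gives $f_0\le\alpha^n\bigvee_{|t|\le nR}f_t$, and so $1\le\alpha^n(2nR+1)$. This fails for large $n$.

(ii) The error $\mathcal E(p,d)$ is non-increasing in $p$ and vanishes for $p=d$. Block diagonal matrices show that
$$\mathcal E(p+p',d+d')\le\mathcal E(p,d)+\mathcal E(p',d').$$
Hence $d\mapsto\mathcal E(\lfloor rd\rfloor,d)$ is subadditive, and Fekete's lemma gives the limit. Now concatenate $m$ blocks of length $d$ with $\lfloor rd\rfloor$ components each and $m'$ such blocks with $\lfloor r'd\rfloor$ components each. Letting $d\to\infty$ gives the convexity inequality with weight $m/(m+m')$. Monotonicity of $D$ extends it to all weights. ∎

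**Proof of Theorem 1.** (a) The argument is a quantitative form of the one behind [17, Theorem 1]. Put $H=B\diamond W$, $\hat f_k=\bigvee_lH_{kl}f_l$ and $\epsilon_k=\|\hat f_k-f_k\|$. Suppose that $p+1$ indices have $\epsilon_k<\delta/3$.

For each $k$ there is $j\le p$ with $H_{kk}=B_{kj}W_{jk}$. Two of the $p+1$ indices, say $k\ne l$, therefore share the same $j$. Label them so that $a:=H_{kk}\le H_{ll}$. Then
$$H_{kl}H_{lk}\ge B_{kj}W_{jl}B_{lj}W_{jk}=H_{kk}H_{ll}\ge a^2 .$$
Let $g=\bigvee_{i\ne k}H_{ki}f_i$, so that $\hat f_k=af_k\vee g$. Since $\hat f_l\ge H_{lk}f_k$, we have
$$g\ge H_{kl}f_l\ge a^2f_k-H_{kl}|\hat f_l-f_l| .\tag{S1}$$
We claim that pointwise
$$|g-f_k|\le(\hat f_k-f_k)_++2(f_k-\hat f_k)_++H_{kl}|\hat f_l-f_l| .\tag{S2}$$
This is clear where $g\ge f_k$, because $g\le\hat f_k$. It is also clear where $g=\hat f_k$. At all other points $g<f_k$ and $\hat f_k=af_k$, and (S2) follows from (S1) and $1-a^2\le2(1-a)$.

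Let $\epsilon^+=\|(\hat f_k-f_k)_+\|$. Then $H_{kl}\le\|\hat f_k\|\le1+\epsilon^+$. Integrating (S2) and using $\epsilon_l\le1$ gives
$$\delta\le\|g-f_k\|\le\epsilon^++2(\epsilon_k-\epsilon^+)+(1+\epsilon^+)\epsilon_l\le2\epsilon_k+\epsilon_l<\delta .$$
This contradiction proves the first claim. The bound on $\mathcal E(p,d)$ follows, and with it $D(r)\ge(1-r)\delta/3$.

By Lemma 1, the ratio $D(r)/(1-r)$ is non-increasing, so its limit exists and equals its infimum. Given $\epsilon>0$, choose $R$ such that some combination of $f_t$, $0<|t|\le R$, is within $\delta+\epsilon$ of $f_0$. Keeping all but the middle one of $2R+1$ coordinates shows that $\mathcal E(2R,2R+1)\le\delta+\epsilon$. For $r=2R/(2R+1)$, Lemma 1 then gives $D(r)\le(1-r)(\delta+\epsilon)$.

(b) The implication (ii)⇒(i) is trivial, and (i)⇒(iii) follows from (a).

(iii)⇒(ii). Let $r\in(0,1)$ and $\epsilon>0$, and apply Lemma S2 to a sample $\Pi$ of rate $r/2$. Encode by keeping the coordinates in $\Pi\cap[1,d]$. Decode coordinate $s$ by $g_s^\Pi$ if $R<s\le d-R$, and by $0$ otherwise. By Markov's inequality, the error is at most $2\epsilon d+2R$ with probability at least $1/2$. With probability tending to one, at most $\lfloor rd\rfloor$ components are used. For large $d$ some realization has both properties, so $D(r)\le2\epsilon$.

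(iii)⇒(iv). By Lemma S2, the distance from $f_s$ to $V(\Pi)$ has expectation zero for each $s$.

(iv)⇒(iii). With positive probability $0\notin\Pi$, and then $V(\Pi)\subseteq V(\mathbb Z\setminus\{0\})$. ∎

**Proof of Proposition 1.** Write $F_t(x,x')=f_t(x)f_{-t}(x')$. Suppose that $\delta=0$, and take $r,\epsilon,\Pi,c,R$ as in Lemma S2. The coefficients $c$ can be moved from the first factor to the second:
$$\bigvee_{s=1}^ng_s^\Pi(x)f_{-s}(x')=\bigvee_{u\in\Pi}f_u(x)\bigvee_{s=1}^nc_{u-s}f_{-s}(x')\le\sum_{u\in\Pi\cap[1-R,\,n+R]}f_u(x)\,g^{\mathbb Z}_{-u}(x').$$
The left-hand side differs from $\bigvee_{s=1}^nF_s$ by at most $\sum_{s=1}^n|g_s^\Pi-f_s|(x)f_{-s}(x')$. Integrating and taking expectations gives
$$n\vartheta\le r(n+2R)(1+\epsilon)+n\epsilon .$$
Let $n\to\infty$, and then $r,\epsilon\to0$. This shows $\vartheta=0$ and proves the first claim.

The bound $\vartheta\ge\theta$ follows from $\int\bigvee_{t=1}^nF_t(x,x')\lambda(dx')\ge\bigvee_{t=1}^nf_t(x)$.

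For the remaining bounds, let $A_t=\{(x,x',u):0<u<F_t(x,x')\}$, and let $|\cdot|$ denote the product measure. Then $|A_t|=1$ and $|A_s\cap A_t|=\iint F_s\wedge F_t$. Shifting the indices by $-s$ in the integral over $x$, and by $t$ in the integral over $x'$, shows that this equals $\kappa(t-s)$. The Cauchy–Schwarz inequality for $\sum_{t=1}^n\mathbb 1_{A_t}$ gives
$$n^2\le\Big|\bigcup_{t=1}^nA_t\Big|\sum_{s,t=1}^n\kappa(t-s)\le\Big(\iint\bigvee_{t=1}^nF_t\Big)\,n\sum_{h\in\mathbb Z}\kappa(h).$$
Finally, $\kappa(h)\le\tau(h)^2$ because $u\wedge v\le\sqrt{uv}$. ∎

**Proof of Theorem 2.** (i) Since $\chi^*(n)\to0$, the positive lags with $\chi>0$ can be listed as $h_1,h_2,\dots$ with $\chi(h_n)=\chi^*(n)$. The list may be finite. Let $t_1,t_2,\dots$ be the list $0,h_1,-h_1,h_2,-h_2,\dots$. Put $w(0)=w(1)$ and
$$\Phi(n)=\sum_{i=1}^n\frac1{w(\lfloor i/2\rfloor)}\ \ge\ \frac{n}{2w(\lfloor n/4\rfloor)} .$$
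Then $\sum_n1/\Phi(n)<\infty$. The summands of $\Phi$ are non-decreasing, and $Q$-almost surely only the listed lags contribute to $N_1$. Therefore
$$\Phi(N_1)\le\sum_i\frac{\mathbb 1\{\zeta_{t_i}>1\}}{w(\lfloor i/2\rfloor)}.$$
Taking expectations,
$$\mathbb E_Q\Phi(N_1)\le\frac1{w(1)}+2\sum_n\frac{\chi^*(n)^2}{w(n)}\le\frac1{w(1)}+2\sum_n\frac{w(n)}n<\infty .$$
Lemma S3 and Proposition 1 now show that $X$ is incompressible.

(ii) and (iii). Call a kernel *admissible* if its extremogram satisfies the bound required in the respective part.

*Step 1.* Let $a$ be admissible and supported in $[0,m]$, and let $\epsilon\in(0,1]$. We find an $\epsilon$-predictable kernel $b$ for which the kernel $a'$ of Lemma S4 is admissible. Note that $\chi_{a'}=\chi_a$ on $\{1,\dots,m\}$. Every lag $h>m$ has a unique representation $h=x+Ly$ with $|x|\le m$ and $y\ge1$.

For (ii), apply Lemma S5 to the function $n\mapsto w(2Ln)/(2\sqrt{2L})$, which satisfies its assumptions. This gives $b$ with $2\chi_b^*(n)\le\phi(2Ln)$. Give the lags $1,\dots,m$ the ranks $1,\dots,m$ in decreasing order of $\chi_a$. If $y$ carries the $n$-th largest value of $\chi_b$, give the $L$ lags $x+Ly$ the ranks $m+L(n-1)+1,\dots,m+Ln$. These ranks are at most $2Ln$. By Lemma S4, the lag of rank $i$ satisfies $\chi_{a'}\le\phi(i)$ for every $i$. As $\phi$ is non-increasing, $\chi_{a'}^*\le\phi$.

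For (iii), take $b$ from Lemma S6. Then $\chi_{a'}(h)\le2C_\epsilon/\sqrt N$ for $h>m$, and $\chi_{a'}(h)=0$ for $h>2LN$. Since $w$ is positive and tends to infinity, $\sqrt N\min_{h\le2LN}\phi(h)\to\infty$. So $a'$ is admissible when $N$ is large.

*Step 2.* Start with the admissible kernel $a_0=\mathbb 1_{\{0\}}$ and $m_0=0$. Given $a_k$ and $m_k$, Step 1 yields an admissible kernel $a_{k+1}$ that is $1/(k+1)$-predictable. Choose $m_{k+1}>m_k$ so large that $[0,m_{k+1}]$ contains the support of $a_{k+1}$ and all lags used by its predictor.

By Lemma S4(i), the law of $m_k+1$ consecutive coordinates of $X^{a_j}$ is the same for all $j\ge k$. Kolmogorov's extension theorem gives a stationary sequence $X$ with these laws, and $X$ is max-stable with standard 1-Fréchet margins. For $k\ge1$, the predictor of $a_k$ involves at most $m_k+1$ consecutive coordinates, so its error for $X$ is also below $1/k$. Hence $X$ is deterministic. A violation of the bound on $\chi$ or $\chi^*$ would involve finitely many lags, and would therefore already occur for some $a_k$. ∎

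**Proof of Corollary 1.** Apply Theorem 2(ii) with $w(n)=\eta/\log(n+1)$, where $\eta$ is so small that $2\sum_nw(n)^2/n\le\epsilon^2$. The correlation of the indicators at lag $h$ is
$$\frac{e^{\chi(h)/z}-1}{e^{1/z}-1},$$
which lies in $[0,\chi(h)]$ by convexity. Their correlation matrix is thus within $\epsilon\sqrt d$ of the identity in Frobenius norm. By the Cauchy–Schwarz inequality, its $p$ largest eigenvalues sum to at most $p+\epsilon\sqrt{pd}\le p+\epsilon d$. ∎

### S.2.2 Proofs of supplementary results

**Proof of Lemma S1.** If $f_s=f_t$ for some $s\neq t$, then the sequence $(f_t)$ is periodic and the claim is clear. So assume that the $f_t$ are distinct. We use induction on $|K|$. The case $|K|=1$ follows from $\delta=0$ and stationarity.

Let $k\ne l$ be elements of $K$. Apply the induction hypothesis to $K\setminus\{l\}$ and $K\setminus\{k\}$. This gives $a_n,b_n\ge0$ and combinations $u_n,v_n$ of $f_t$, $t\notin K$, such that
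$$a_nf_l\vee u_n\to f_k,\qquad b_nf_k\vee v_n\to f_l\qquad\text{in }L^1 .$$
Comparing norms shows that, along a subsequence, $a_n\to a\le1$ and $b_n\to b\le1$. We have $af_l\le f_k$, so $a=1$ would force $f_l=f_k$. Hence $\alpha=ab<1$.

Put $g_n=av_n\vee u_n$. Substituting the second limit into the first gives $\alpha f_k\vee g_n\to f_k$. Distinguishing the cases $g_n\ge\alpha f_k$ and $g_n<\alpha f_k$, we see that pointwise
$$(1-\alpha)|g_n-f_k|\le|\alpha f_k\vee g_n-f_k| .$$
So $g_n\to f_k$, and $f_k\in V(\mathbb Z\setminus K)$. As $k\in K$ was arbitrary, the claim follows. ∎

**Proof of Lemma S2.** By stationarity of $X$ and $\Pi$, it suffices to treat $s=0$. Choose $m$ with $(1-r)^m\le\epsilon/2$. Repeated use of Lemma S1 gives disjoint finite non-empty sets $T_1,\dots,T_m$ and combinations $u_i=\bigvee_{t\in T_i}c_tf_t$ such that $\Delta=\sum_i|u_i-f_0|$ has norm at most $\epsilon/2$. Set $c_t=0$ for all other $t$. Then $|g_0^{\mathbb Z}-f_0|\le\Delta$.

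Fix $x\in E$, and for each $i$ choose an index in $T_i$ that attains the maximum defining $u_i(x)$. These $m$ indices are distinct, so $\Pi$ contains one of them with probability $1-(1-r)^m$. In that case $\min_iu_i(x)\le g_0^\Pi(x)\le\max_iu_i(x)$, and hence $|g_0^\Pi-f_0|(x)\le\Delta(x)$. In every case $|g_0^\Pi-f_0|(x)\le\Delta(x)+f_0(x)$. Therefore
$$\mathbb E|g_0^\Pi-f_0|(x)\le\Delta(x)+(1-r)^mf_0(x),$$
and integration over $x$ finishes the proof. ∎

**Proof of Lemma S3.** For $u<f_0(x)$ and $u'<f_0(x')$ we have
$$\frac{f_h(x)}u\wedge\frac{f_h(x')}{u'}\ge\frac{f_h(x)}{f_0(x)}\wedge\frac{f_h(x')}{f_0(x')} .$$
Integrating over this region gives $\mathbb E_Q\zeta_h\ge\kappa(h)$. Hence
$$\sum_h\kappa(h)\le\mathbb E_Q\sum_h\zeta_h=\int_0^\infty\mathbb E_QN_z\,dz .\tag{S3}$$

For each $z>0$, the shift invariant sets
$$A_z=\{z\Phi(N_z)\le\Phi(N_1)\},\qquad A_z'=\{\Phi(N_1)\le z\Phi(N_z)\}$$
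cover the whole space. Writing $N_z=\sum_{n\geq1}\mathbb 1\{n\le N_z\}$ and using the monotonicity of $\Phi$, we get
$$\int_0^\infty N_z\mathbb 1_{A_z}\,dz\le\sum_{n\ge1}\int_0^\infty\mathbb 1\{z\Phi(n)\le\Phi(N_1)\}\,dz=C\,\Phi(N_1).\tag{S4}$$

On $A'_z$ we exchange the two levels, as in the time change formula of Basrak and Segers [1]. Shift invariance of $\mu$ gives
$$\mathbb E_Q[N_z\mathbb 1_{A_z'}]=\sum_h\mu(\zeta_{-h}>1,\ \zeta_0>z,\ A_z')=\int\mathbb 1\{\zeta_0>z\}\,N_1\mathbb 1_{A_z'}\,d\mu .$$
By homogeneity of $\nu$, we have $\int\Psi(\zeta)\,d\mu=z^{-2}\int\Psi(z\zeta)\,d\mu$ for measurable $\Psi\ge0$. Replacing $\zeta$ by $z\zeta$ turns $N_1$ into $N_{1/z}$, $N_z$ into $N_1$, and $A'_z$ into $A_{1/z}$. Thus
$$\mathbb E_Q[N_z\mathbb 1_{A_z'}]=z^{-2}\,\mathbb E_Q[N_{1/z}\mathbb 1_{A_{1/z}}] .$$
The substitution $z\mapsto1/z$ shows that the sets $A_z'$ and the sets $A_z$ contribute equally to (S3). Now (S4) gives the claim. ∎

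**Proof of Lemma S4.** The formula $a'(x+Ly)=a(x)b(y)$ holds for all $-m\le x\le2m$, since both sides vanish for $-m\le x<0$.

(i) Every integer is uniquely of the form $x+Ly$ with $|x|\le m$. So for all $c_0,\dots,c_m\ge0$,
$$\sum_z\bigvee_{t=0}^mc_ta'(z+t)=\sum_yb(y)\sum_{|x|\le m}\bigvee_{t=0}^mc_ta(x+t)=\sum_{x\in\mathbb Z}\bigvee_{t=0}^mc_ta(x+t).$$
These sums determine the two laws.

(ii) Let $\hat b=\bigvee_tc_tb(\cdot-t)$. The combination $\hat a'=\bigvee_tc_ta'(\cdot-Lt)$ takes the value $a(x)\hat b(y)$ at $x+Ly$, for $0\le x<L$. Hence $\|\hat a'-a'\|=\|\hat b-b\|$.

(iii) We have
$$\chi_{a'}(x+Ly)=\sum_{i=0}^m\sum_{j}\big(a(i)b(j)\big)\wedge\big(a(i+x)b(j+y)\big).$$
Each term is at most $(a(i)+a(i+x))\,(b(j)\wedge b(j+y))$, so the sum is at most $2\chi_b(y)$. ∎

**Proof of Lemma S5.** *The kernel.* Put $\Lambda=4/\epsilon$, and choose $k\in\mathbb N$ with $(\Lambda+1)^{k+1}\le(k+1)!$. Let
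$$v(j)=w(j^2),\qquad q_i=\eta\,v(2i^k)/i,$$
where $\eta>0$ is so small that $2\eta e^{\Lambda+1}\le1$ and $kq_1<\epsilon/2$. The $q_i$ are non-increasing and smaller than one. By Cauchy condensation $\sum_jw(2^j)=\infty$. Monotonicity of $w$ then gives $\sum_jw(2^{2kj+2})=\infty$, and a second condensation gives $\sum_iq_i=\infty$. We can therefore choose $M$ with $\Lambda\le q_1+\dots+q_M\le\Lambda+1$.

For $I\subseteq\{1,\dots,M\}$ put $q_I=\prod_{i\in I}q_i$ and $z_I=\sum_{i\in I}3^i$. Let $\mathcal I$ be the family of these sets with at most $k$ elements, including the empty set. Then $Z=\sum_{I\in\mathcal I}q_I$ satisfies $\Lambda\le Z\le e^{\Lambda+1}$. Define $b(z_I)=q_I/Z$ for $I\in\mathcal I$, and $b=0$ elsewhere.

*Predictability.* Let $\hat b=\bigvee_{i\le M}q_i\,b(\cdot-3^i)$. By uniqueness of ternary expansions, its non-zero values are
$$\hat b(z_J)=q_J/Z\quad(1\le|J|\le k+1),\qquad\hat b(z_I+3^i)=q_iq_I/Z\quad(i\in I\in\mathcal I).$$
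So $\hat b$ agrees with $b$ on the support of $b$, except at $0$, and
$$\|\hat b-b\|=\frac1Z\Big(1+\sum_{|J|=k+1}q_J+\sum_{I\in\mathcal I}q_I\sum_{i\in I}q_i\Big)\le\frac2\Lambda+kq_1<\epsilon .$$
Here we used $\sum_{|J|=k+1}q_J\le(\Lambda+1)^{k+1}/(k+1)!\le1$.

*The extremogram.* A lag $h\ge1$ with $\chi_b(h)>0$ equals $z_J-z_I$ for disjoint $I,J\in\mathcal I$. This pair is unique, because ternary expansions with digits $-1,0,1$ are unique. All pairs of support points at distance $h$ have the form $z_{I\cup K},z_{J\cup K}$, with $K\in\mathcal I$ disjoint from $I\cup J$. Hence
$$\chi_b(h)\le(q_I\wedge q_J)\sum_{K\in\mathcal I}q_K/Z=q_I\wedge q_J .\tag{S5}$$

Fix $n$, and put $j=\lceil\sqrt n\,\rceil$ and $y=v(j)/j\le w(n)/\sqrt n$. Let $\ell$ be the number of non-empty $I\in\mathcal I$ with $q_I>y$. We count these sets according to their largest element $i$.

- At most $j/2$ of them have $2i^k\le j$, since a set of size $s$ has at most $s^k$ non-empty subsets with at most $k$ elements.
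- If $2i^k>j$ and $I'=I\setminus\{i\}$, then $y<q_I\le\eta v(j)q_{I'}/i$, so $i<\eta jq_{I'}$. Summing over $I'$, there are fewer than $\eta jZ\le j/2$ such sets.

Thus $\ell\le j-1$. By (S5), each lag $h\geq1$ with $\chi_b(h)>y$ corresponds to a different pair chosen from these $\ell$ sets and the empty set. The number of such lags is at most $\binom{\ell+1}2\le(j-1)^2<n$. Therefore $\chi_b^*(n)\le y\le w(n)/\sqrt n$. ∎

**Proof of Lemma S6.** Fix an integer $K>4/\epsilon$, let $P>K$ be a prime, and put $N=2P^2$. The set
$$F=\{x+2P\cdot(jx^2\bmod P):1\le x<P,\ 1\le j\le K\}\subseteq[1,N]$$
has $K(P-1)$ elements.

A difference $h\ne0$ of two elements of $F$ can be written uniquely as $h=s+2Pt$ with $|s|,|t|<P$, and $s,t$ are not both zero. For fixed $j,j'$, the polynomial $j'(x+s)^2-jx^2-t$ in $x$ has degree at most two and is non-zero modulo the odd prime $P$. So $h$ has at most $2K^2$ representations as such a difference.

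Define $b=(\mathbb 1_F+2P\,\mathbb 1_{\{0\}})/Z$, where $Z=K(P-1)+2P\ge KP$. For $h\ge1$,
$$\chi_b(h)\le\frac{2K^2+1}Z\le\frac{3K}P=\frac{3\sqrt2K}{\sqrt N}.$$
The predictor $\hat b=\bigvee_{t\in F}b(\cdot-t)/(2P)$ satisfies $Z\hat b=\mathbb 1_F\vee(\mathbb 1_{F+F}/(2P))$. Since $|F+F|\le4P^2$, we obtain
$$\|\hat b-b\|\le\frac1Z\Big(2P+\frac{4P^2}{2P}\Big)\le\frac4K<\epsilon .\qquad∎$$

## References

[1] B. Basrak and J. Segers. Regularly varying multivariate time series. *Stochastic Process. Appl.* 119, 2009.

[2] P. Butkovič. *Max-linear Systems: Theory and Algorithms.* Springer, 2010.

[3] J. Cilleruelo, I. Ruzsa and C. Vinuesa. Generalized Sidon sets. *Adv. Math.* 225, 2010.

[4] D. Cooley and E. Thibaud. Decompositions of dependence for high-dimensional extremes. *Biometrika* 106, 2019.

[5] D. Cooley, A. Sabourin and T. Wixson. Principal component analysis for multivariate extremes. arXiv:2606.07213, 2026.

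[6] R. A. Davis and T. Mikosch. The extremogram: a correlogram for extreme events. *Bernoulli* 15, 2009.

[7] R. A. Davis and S. I. Resnick. Prediction of stationary max-stable processes. *Ann. Appl. Probab.* 3, 1993.

[8] L. de Haan. A spectral representation for max-stable processes. *Ann. Probab.* 12, 1984.

[9] C. Dombry and Z. Kabluchko. Ergodic decompositions of stationary max-stable processes in terms of their spectral functions. *Stochastic Process. Appl.* 127, 2017.

[10] H. Drees and A. Sabourin. Principal component analysis for multivariate extremes. *Electron. J. Stat.* 15, 2021.

[11] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.* 16, 1941.

[12] M. Falk, M. Hofmann and M. Zott. On generalized max-linear models and their statistical interpolation. *J. Appl. Probab.* 52, 2015.

[13] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications.* University of California Press, 1958.

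[14] O. S. Ivashev-Musatov. On the coefficients of trigonometric null-series. *Izv. Akad. Nauk SSSR Ser. Mat.* 21, 1957.

[15] Z. Kabluchko and M. Schlather. Ergodic properties of max-infinitely divisible processes. *Stochastic Process. Appl.* 120, 2010.

[16] V. Makogin, E. Spodarev and I. Sukhanov. Extrapolation of max-stable random fields with Fréchet marginals. arXiv:2604.16206, 2026.

[17] F. Reinbott and A. Janßen. Principal component analysis for max-stable distributions. *J. Amer. Statist. Assoc.*, 2026. arXiv:2408.10650.

[18] S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes.* Springer, 1987.

[19] S. Stoev. On the ergodicity and mixing of max-stable processes. *Stochastic Process. Appl.* 118, 2008.
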